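# The Limits of Identification Invariance When Clustering Creates Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a set of variables in a causal graph by one vertex is universally identification invariant if it changes the identifiability of no causal effect among the remaining variables. The known sufficient conditions keep the clustered graph acyclic. We determine how far this restriction can be lifted. The answer depends on the boundary of the cluster, which records its neighbors and which children feed back into which parents. Apart from one degenerate case, invariance is attainable in every graph with a given boundary if and only if the feedback is nested and every child that feeds back is confounded with the cluster. For these boundaries, an extension of c-coherence guarantees invariance, and one run of the ID algorithm decides identifiability. For every other boundary, we construct a clustered graph for which no internal structure of the cluster gives invariance. Finally, we prove a tight lower bound. If $k\ge2$ children feed back, then $k(k-1)$ unclustered graphs may be needed to exhibit every effect that is nonidentifiable in some unclustered graph, and this many always suffice.

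## 1 Introduction

Many natural groups of variables extend over time. Early measurements of a patient's health influence a treatment, and the treatment influences later measurements. When all the measurements are represented by one vertex, the graph acquires a directed cycle although the causal model has none. One would still like to know whether the smaller graph tells us correctly which effects are identifiable.

Two lines of research bear on this question. The first treats a clustered graph as a description of all graphs that yield it. Anand et al. (2023) developed identification for acyclic cluster graphs. Ferreira and Assaad (2025) and Yvernes et al. (2025b) extended do-calculus to cyclic ones. The former also give a sufficient condition for nonidentifiability, under an assumption that excludes known single variables on cycles. The latter remark that the union of the compatible graphs is rarely compatible. The negative conclusions in this line concern the class of compatible graphs and need not hold in the true graph.

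The second line seeks conditions under which conclusions transfer to the true graph in both directions. This property is called *identification invariance*. It has been established, under additional assumptions, for transit clusters (Tikka et al., 2023; Tabell et al., 2026a) and for the more general coherent clusters (Nykänen et al., 2026), a subclass of which can be found efficiently (Tabell et al., 2026b). All of these clusters preserve acyclicity. Nykänen et al. (2026) give three sufficient conditions, namely plainness, c-coherence and c-isolation, and leave cycle-creating clustering as an open direction.

In this paper, we find the exact extent to which conditions on a cluster can guarantee invariance in the presence of cycles (Theorem 14). There are two obstructions. First, two feedback loops may admit either temporal order, with each order making a different effect nonidentifiable. Second, an effect may be identifiable in every compatible graph, but by formulas that disagree. Where neither obstruction can arise, a generalization of c-coherence is sufficient. Otherwise, there are clustered graphs for which every internal structure fails. We also measure the first obstruction exactly: a single compatible graph may exhibit only one of $k(k-1)$ nonidentifiable effects, where $k$ is the number of children on cycles, and this is the worst case (Theorem 15).

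Section 2 fixes the notation, and Section 3 introduces boundaries and feedback-coherent clusters. Section 4 contains the main results. Section 5 applies them to a longitudinal example, and Section 6 discusses their scope. The proofs are given in the appendices.

## 2 Notation and Definitions

A *causal graph* $\mathcal G$ has a vertex set $V$, directed edges that form no directed cycle, and bidirected *arcs*. Each arc stands for an unobserved parent of its two endpoints, and parallel arcs are regarded as one. We write $\mathcal G[W]$ for an induced subgraph. Paths may have length zero. A nonempty set $W$ is *c-connected* if any two of its vertices are joined by a bidirected path inside $W$. The maximal c-connected sets are the *c-components*.

In a structural causal model (SCM) *for* $\mathcal G$, each variable $X_v$ is a function of its parents, the unobserved variables on its arcs and its own error term. The unobserved variables are mutually independent, and a function may ignore some of its arguments. Observed variables have finite state spaces and a positive joint distribution.

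**Definition 1 (Identifiability).** Let $A,B\subseteq V$ be disjoint. The effect $p(x_A\mid\mathrm{do}(x_B))$ is *identifiable in* $\mathcal G$ if any two SCMs for $\mathcal G$ with the same observed distribution agree on it.

For a fixed effect, let $D_{\mathcal G}$ be the set of vertices that have a directed path to $A$ containing no vertex of $B$. We describe hedges by their vertex sets.

**Definition 2 (Hedge).** A *hedge* for $p(x_A\mid\mathrm{do}(x_B))$ is a pair $F\subseteq F_*\subseteq V$ such that

- (H1) $F$ and $F_*$ are c-connected;
- (H2) $F\subseteq D_{\mathcal G}$ and $F_*\cap B\ne\emptyset$;
- (H3) every vertex of $F_*$ has a directed path to $F$ inside $F_*$.

The vertex sets of the two c-forests in the usual definition have these properties. Conversely, we obtain such c-forests by taking $F$ as the root set, keeping all arcs, and keeping for each vertex of $F_*\setminus F$ the first edge of a shortest path in (H3).

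**Proposition 3 (Shpitser and Pearl, 2006; Shpitser, 2023; Richardson et al., 2023).** *An effect is identifiable in a causal graph $\mathcal G$ if and only if it has no hedge in $\mathcal G$. In that case the ID algorithm returns a formula for it. The formula remains valid when unobserved variables have more than two children, provided that any two children of the same unobserved variable are joined by an arc in $\mathcal G$.*

Following the path in (H3) from a vertex of $B$ gives two familiar tests (compare Tian and Pearl, 2002). An effect is identifiable if either of the following holds:

- (I1) no vertex of $B$ is an ancestor of $A$;
- (I2) no directed edge from $B$ to $V\setminus B$ has both endpoints in one c-component.

## 3 Clustering with Cycles

**Definition 4 (Clustering and refinement).** Let $\emptyset\ne T\subset V$ and $O=V\setminus T$. *Clustering* $T$ merges its vertices into one vertex $t$ and discards loops and repeated edges. The result is the *clustered graph* $\mathcal G'$. A *refinement* of $\mathcal G'$ is any causal graph, with outside vertices $O$ and a cluster of any size, whose clustered graph is $\mathcal G'$.

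Every directed cycle of $\mathcal G'$ passes through $t$. From now on, all effects have $A,B\subseteq O$.

We often specify a refinement only partly, by adding some cluster vertices to $\mathcal G'[O]$ with edges that $\mathcal G'$ permits and that form no cycle. Such a graph is *completed* by adding two more cluster vertices. The first is a source that has all the outgoing edges and arcs of $t$. The second is a sink that has all the incoming directed edges of $t$. The same idea underlies the canonical compatible graph of Yvernes et al. (2025b).

**Definition 5 (Identifiability in a clustered graph).** An effect is *identifiable in* $\mathcal G'$ if any two SCMs, for possibly different refinements on the same vertex set, agree on it whenever they have the same observed distribution. It is *weakly identifiable in* $\mathcal G'$ if it is identifiable in each refinement separately.

The first notion is that of Ferreira and Assaad (2025), with the members of $O$ known to be single variables. It implies the second. Related notions for classes of graphs are compared by Yvernes et al. (2025a). If $\mathcal G'$ is acyclic, both notions coincide with Definition 1 (Anand et al., 2023).

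**Definition 6 (Universal identification invariance).** A refinement $\mathcal G$ of $\mathcal G'$ is *invariant* if every effect identifiable in $\mathcal G$ is identifiable in $\mathcal G'$. It is *weakly invariant* if every effect identifiable in $\mathcal G$ is weakly identifiable in $\mathcal G'$.

The reverse implications always hold. For acyclic $\mathcal G'$, both properties therefore say that the clustering operation is universally identification invariant in the sense of Nykänen et al. (2026).

**Definition 7 (Boundary).** Let $P$ and $C$ be the sets of parents and children of $t$. Let $S$ be the set of its *siblings*, the vertices joined to $t$ by an arc. These sets may overlap. For $c\in C$, put
$$\rho(c)=\{q\in P:\ \mathcal G'[O]\text{ has a directed path from }c\text{ to }q\}.$$
The *boundary* of $\mathcal G'$ is $(P,C,S,\rho)$. A child $c$ is a *feedback child* if $\rho(c)\neq\emptyset$. The boundary is

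- *nested* if the sets $\rho(c)$ are totally ordered by inclusion;
- *confounded* if every feedback child belongs to $S$;
- *pendant* if $C=\{c\}$, $S=\emptyset$ and $\rho(c)=P$.

Note that $c\in C\cap P$ implies $c\in\rho(c)$. The clustered graph is acyclic exactly when there are no feedback children, and then its boundary is both nested and confounded. Nestedness is the condition familiar from interval orders (Fishburn, 1970). A pendant cluster affects the other variables only by supplying noise to its one child. The following table gives small examples.

| Edges of $\mathcal G'$ | Boundary |
|---|---|
| $t\to c\to q\to t,\ \ t\to y,\ \ t\leftrightarrow c$ | nested and confounded |
| $t\to c\to q\to t,\ \ t\to y$ | nested, not confounded |
| $t\to c\to q\to t$ | pendant |
| $t\to c_1\to q_1\to t,\ \ t\to c_2\to q_2\to t$ | not nested |

Coherence asks every parent to reach every child through the cluster. This is impossible for a child $c$ and a parent in $\rho(c)$, so we exempt precisely those pairs.

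**Definition 8 (Feedback-coherence).** Let $c\in C$ and $Q\subseteq P$. A *$Q$-channel* to $c$ in a refinement is a directed path $t_c\to\cdots\to c$ such that

- its vertices other than $c$ form a c-connected subset $L_c$ of the cluster, and
- its first vertex satisfies $q\to t_c$ for all $q\in Q$ and $s\leftrightarrow t_c$ for all $s\in S$.

The refinement is *feedback-coherent* if every child $c$ has a $(P\setminus\rho(c))$-channel.

The c-coherent clusters of Nykänen et al. (2026) are feedback-coherent: they have no feedback children, and all their channels start at one vertex $t^*$.

**Lemma 9.** *A clustered graph has a feedback-coherent refinement if and only if its boundary is nested.*

## 4 Identification Invariance of Cycle-Creating Clustering Operations

We first give sufficient conditions for invariance and then show that they reach every boundary for which invariance can be guaranteed. The proofs of this section are in Appendix B.

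A hedge in a refinement may enter and leave the cluster many times. The next lemma shows that two channels can replace all these visits. It extends the proof for c-coherent clusters by Nykänen et al. (2026), in which one path is substituted for $t$.

**Lemma 10.** *Suppose that an effect is nonidentifiable in a refinement $\mathcal H$ of $\mathcal G'$, and let $<$ be a topological order of $\mathcal H$. There is a set $C_0\subseteq C$ with $|C_0|\le2$ such that the effect is nonidentifiable in every refinement that has a $\{q\in P:q<c\}$-channel to each $c\in C_0$.*

**Theorem 11.** *Every feedback-coherent refinement is weakly invariant.*

For invariance we also need a formula that is valid in all refinements at once. Suppose that the boundary is nested and confounded. Define a graph $\widehat{\mathcal G}$ on $O\cup\{t\}$ by making the following changes to $\mathcal G'$ for each feedback child $c$:

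1. Delete the edge $t\to c$.
2. Add $q\to c$ for every $q\in P\setminus\rho(c)$.
3. Add $c\leftrightarrow s$ for every $s\in S\setminus\{c\}$.

The construction is related to latent projection (Verma, 1993) and to acyclification (Forré and Mooij, 2017). The feedback children treat the cluster as unobserved, while the other children keep it as an observed parent.

**Theorem 12.** *If the boundary of $\mathcal G'$ is nested and confounded, then $\widehat{\mathcal G}$ is acyclic, and the following are equivalent for every effect:*

1. *It is identifiable in $\widehat{\mathcal G}$.*
2. *It is identifiable in $\mathcal G'$.*
3. *It is weakly identifiable in $\mathcal G'$.*

*The ID formula for $\widehat{\mathcal G}$, with $x_T$ in place of $x_t$, is then valid in every refinement. For a pendant boundary, the same statements hold with $\mathcal G'[O]$ in place of $\widehat{\mathcal G}$.*

We now turn to the counterexamples. Each of them defeats all internal structures of the cluster simultaneously.

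**Theorem 13.** *Let $\beta$ be the boundary of some clustered graph.*

1. *If $\beta$ is not nested, there is a clustered graph with boundary $\beta$ and two effects such that neither is weakly identifiable, but at least one is identifiable in each refinement.*
2. *If $\beta$ is neither confounded nor pendant, there is a clustered graph with boundary $\beta$ and an effect that is identifiable in every refinement but not in the clustered graph.*

These results combine into a complete characterization.

**Theorem 14.** *Let $\beta$ be the boundary of some clustered graph.*

1. *Every clustered graph with boundary $\beta$ has an invariant refinement if and only if $\beta$ is pendant, or nested and confounded.*
2. *Every clustered graph with boundary $\beta$ has a weakly invariant refinement if and only if $\beta$ is nested.*

*When the respective condition holds, feedback-coherent refinements exist, and all of them have the property in question.*

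Theorem 14 limits every sufficient condition that refers only to the cluster, its incident edges and $\rho$. Indeed, a cluster and its incident edges can be transplanted into any clustered graph with the same boundary. No cycle results, because each outside segment of a cycle runs from a child $c$ to a member of $\rho(c)$ and could be rerouted in the original graph. A sound condition of this kind must therefore reject every cluster whose boundary is excluded by Theorem 14.

In particular, consider a cyclic boundary with $S=\emptyset$ that is not pendant. No bidirected path leaves the cluster, so the restrictions on confounding in plainness and c-isolation are met. Nevertheless, no internal structure can guarantee invariance. Thus c-coherence extends to cycles, whereas the absence of confounding does not suffice.

When no single refinement is weakly invariant, several refinements may serve together. Call a family of refinements *exhaustive* if every effect that is not weakly identifiable is nonidentifiable in some member of the family.

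**Theorem 15.** *Let $k\ge2$.*

1. *There is a clustered graph with $k$ feedback children, a confounded boundary and $|O|=6k$ that has $k(k-1)$ effects with the following property. Each is nonidentifiable in some refinement, but at most one is nonidentifiable in any given refinement. Hence every exhaustive family has at least $k(k-1)$ members.*
2. *Every clustered graph with $k$ feedback children has an exhaustive family with at most $k(k-1)$ members.*

The lower bound holds for clusters of any size. The family in the upper bound is explicit, so $k(k-1)$ runs of the ID algorithm decide weak identifiability for any boundary.

## 5 Demonstration

Let $b_1$ and $b_2$ be two successive doses of a drug, $m$ the drug concentration between them, and $y$ an outcome. The cluster $T=\{t_1,t_2,t_3\}$ consists of health measurements. The graph $\mathcal G$ has the edges
$$t_1\to b_1\to m\to t_2\to b_2\to t_3\to y,\qquad m\to b_2,\qquad m\to t_3,\qquad t_1\to t_2\to t_3,$$
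and each $t_i$ is joined by arcs to both doses.

After clustering, $t$, $b_1$, $m$ and $b_2$ lie on a common cycle. We have $P=\{m,b_2\}$, $C=\{b_1,b_2,y\}$, $S=\{b_1,b_2\}$ and
$$\rho(y)=\emptyset\ \subset\ \rho(b_2)=\{b_2\}\ \subset\ \rho(b_1)=\{m,b_2\}.$$
The boundary is nested and confounded. The edges $t_1\to b_1$, $t_2\to b_2$ and $t_3\to y$ are the required channels, so $\mathcal G$ is invariant by Theorem 14.

The graph $\widehat{\mathcal G}$ has the directed edges $b_1\to m\to b_2\to t\to y$ and $m\to t$, and arcs between all pairs in $\{b_1,b_2,t\}$. We draw two conclusions from it.

- The effect of the first dose is identifiable in every refinement by the front-door formula
$$p(x_y\mid\mathrm{do}(x_{b_1}))=\sum_{x_m}p(x_m\mid x_{b_1})\sum_{x'_{b_1}}p(x_y\mid x'_{b_1},x_m)\,p(x'_{b_1}).$$
- The effect $p(x_y\mid\mathrm{do}(x_{b_2}))$ has the hedge $(\{t\},\{b_2,t\})$, so it is nonidentifiable in the original graph.

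Suppose now that all arcs are removed. Every effect becomes identifiable in $\mathcal G$, but invariance is lost. For a cluster variable $z$, the clustered graph permits both $b_2\leftarrow z\to y$ and $b_2\to z\to y$. These structures can produce the same distribution with different effects of $b_2$ on $y$.

## 6 Discussion

We characterized the boundaries for which identification invariance can be guaranteed when clustering creates cycles. Nestedness allows one refinement to exhibit the nonidentifiable effects of all the others. Confounding of the feedback children ensures that identification never depends on knowing which cluster variables precede such a child.

The characterization quantifies over all graphs with a given boundary. A particular graph with an excluded boundary may still have an invariant refinement, and recognizing this requires information about the rest of the graph. We also do not claim that feedback-coherence is necessary for an individual cluster. Two questions remain open here: a complete identification criterion for nested boundaries that are not confounded, and the analogue of Theorem 15 for several clusters.

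## Appendix A. Proofs for Section 3

**Proof of Lemma 9.** Suppose that the boundary is nested. For each $c\in C$, add to $\mathcal G'[O]$ a vertex $t_c$ with
$$t_c\to c,\qquad q\to t_c\ \ (q\in P\setminus\rho(c)),\qquad s\leftrightarrow t_c\ \ (s\in S).$$
A directed cycle would split into segments $t_c\to c\to\cdots\to q\to t_{c'}$ whose inner vertices lie in $O$. In each segment $q\in\rho(c)\setminus\rho(c')$, so nestedness gives $\rho(c')\subsetneq\rho(c)$. This cannot hold all the way around a cycle. The completed graph is therefore a feedback-coherent refinement. We denote it by $\mathcal G^\circ$.

If the boundary is not nested, there are $c_1,c_2\in C$ and parents
$$q_1\in\rho(c_1)\setminus\rho(c_2),\qquad q_2\in\rho(c_2)\setminus\rho(c_1).\tag{A.1}$$
Feedback-coherence would give directed paths from $q_1$ to $c_2$ and from $q_2$ to $c_1$. Together with the paths from $c_i$ to $q_i$, they would form a closed directed walk, contradicting acyclicity. ∎

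## Appendix B. Proofs for Section 4

**Proof of Lemma 10.** Let $T_{\mathcal H}$ be the cluster of $\mathcal H$, and let $(F,F_*)$ be a hedge in $\mathcal H$. Call a directed path *outer* if all its vertices lie in $O$. Outer paths are common to all refinements. Define two children, each only if it exists:

- $c_1$ is the last child under $<$ that belongs to $D_{\mathcal H}$;
- $c_2$ is the last child under $<$ that has an outer path to $F$ inside $F_*$.

Let $C_0$ consist of these children, and let $\mathcal G$ be a refinement with the stated channels.

We first show that
$$D_{\mathcal H}\cap O\subseteq D_{\mathcal G},\qquad\text{and}\qquad L_{c_1}\subseteq D_{\mathcal G}\ \text{ if }c_1\text{ exists}.\tag{B.1}$$
A directed path to $A$ that avoids $B$ and visits $T_{\mathcal H}$ must afterwards visit a child in $D_{\mathcal H}$. Hence, if $D_{\mathcal H}\cap T_{\mathcal H}$ is nonempty, then $c_1$ exists and comes after all its vertices. In particular, any directed path from $c_1$ to $A$ that avoids $B$ is outer, which gives $L_{c_1}\subseteq D_{\mathcal G}$.

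Now take $v\in D_{\mathcal H}\cap O$ and a directed path from $v$ to $A$ that avoids $B$. If the path is outer, then $v\in D_{\mathcal G}$. Otherwise, let $q$ be the vertex just before its first visit to $T_{\mathcal H}$. Then $q<c_1$, so $\mathcal G$ contains $q\to t_{c_1}$, and again $v\in D_{\mathcal G}$. This proves (B.1).

If $F_*\subseteq O$, then $(F,F_*)$ is a hedge in $\mathcal G$ by (B.1). Assume therefore that $F_*$ meets $T_{\mathcal H}$, and put
$$K=\begin{cases}(F\cap O)\cup L_{c_1}&\text{if }F\cap T_{\mathcal H}\ne\emptyset,\\ F&\text{otherwise,}\end{cases}\qquad K_*=(F_*\cap O)\cup K\cup L_{c_2}.$$
Here $L_{c_2}$ is omitted if $c_2$ does not exist. If $F\subseteq O$, then $c_2$ does exist, since a path in (H3) from $F_*\cap T_{\mathcal H}$ leaves the cluster for the last time through a child. Thus $K_*$ includes at least one of the sets $L_{c_i}$. We verify that $(K,K_*)$ is a hedge in $\mathcal G$.

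(H1) If a c-connected set $W$ of $\mathcal H$ meets $T_{\mathcal H}$, every vertex of $W\cap O$ has a bidirected path inside $W\cap O$ to a sibling. In $\mathcal G$, every sibling is joined by an arc to the first vertex of each channel, and each $L_{c_i}$ is c-connected. It follows that $K$ is c-connected, including when $K=L_{c_1}$. The set $F_*\cap O$ is nonempty because it meets $B$. It therefore contains a sibling, and $K_*$ is c-connected too.

(H2) This follows from (B.1) and $K_*\cap B=F_*\cap B$.

(H3) The vertices of $L_{c_2}$ reach $F\cap O\subseteq K$ through $c_2$. Let $v\in F_*\cap O$, and take a directed path from $v$ to $F$ in $\mathcal H[F_*]$. An outer path is also a path to $K$ in $\mathcal G[K_*]$. Otherwise, let $q$ be the vertex just before the first visit to $T_{\mathcal H}$. If the path ends in $T_{\mathcal H}$, then $q<c_1$, and we continue from $q$ to $t_{c_1}\in K$. If it ends in $O$, it leaves the cluster for the last time through a child $c$ with $q<c\le c_2$, and we continue from $q$ to $t_{c_2}$. ∎

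**Proof of Theorem 11.** Suppose that an effect is nonidentifiable in a refinement $\mathcal H$ with topological order $<$. If a parent $q$ and a child $c$ satisfy $q<c$, then $q\notin\rho(c)$. Hence a feedback-coherent refinement has all the channels required by Lemma 10, and the effect is nonidentifiable in it. ∎

**Proof of Theorem 12.** Assume first that the boundary is nested and confounded. A directed walk of $\widehat{\mathcal G}$ with endpoints in $O$ becomes a directed walk of $\mathcal G^\circ$ when every added edge $q\to c$ and every segment $q\to t\to c$ is replaced by $q\to t_c\to c$. The second replacement is possible because the remaining children of $t$ have $\rho(c)=\emptyset$. Consequently, $\widehat{\mathcal G}$ is acyclic and
$$D_{\widehat{\mathcal G}}\cap O\subseteq D_{\mathcal G^\circ}.\tag{B.2}$$

*(1) implies (2).* Take an SCM for any refinement, with cluster $T$. Let $U_T$ be the collection of unobserved variables, including error terms, that enter the equations of $T$. By repeated substitution, write each variable of $T$ as a function of $U_T$ and of those parents in $P$ that reach it through $T$. If the variable is a parent of $c\in C$, none of these parents lies in $\rho(c)$, because the refinement is acyclic.

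Use these expressions as the equations of $T$, substitute them into the equations of the feedback children, and regard $X_T$ as one variable $X_t$. All directed edges of the resulting model belong to $\widehat{\mathcal G}$, so its equations have a unique solution. Under any intervention on a subset of $O$, the solution of the original model satisfies the new equations. The two models therefore have the same observed distribution and the same effects.

A member of $U_T$ now enters only the equations of $t$, of feedback children, and of at most one further vertex, which is a sibling. Since the boundary is confounded, any two of these vertices are joined by an arc in $\widehat{\mathcal G}$. The other unobserved variables are unaffected. By Proposition 3, the ID formula for $\widehat{\mathcal G}$ gives the effect. This formula does not depend on the refinement.

*(2) implies (3).* This is immediate from Definition 5.

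*(3) implies (1).* We convert a hedge $(F,F_*)$ in $\widehat{\mathcal G}$ into a hedge in $\mathcal G^\circ$. For each vertex of $F_*\setminus F$, choose as its *successor* the next vertex on a shortest directed path to $F$ inside $F_*$. If $t\in F_*\setminus F$, let $e$ be its successor. If $t\in F$, let $e$ follow $t$ on a directed path to $A$ that avoids $B$. In both cases $e$ is a child with $\rho(e)=\emptyset$, so every member of $P$ is a parent of $t_e$ in $\mathcal G^\circ$.

In each of $F$ and $F_*$, replace $t$ by $t_e$ if it occurs, and add $t_c$ for every feedback child $c$ that occurs. Call the resulting sets $K$ and $K_*$.

For (H1), each added vertex $t_c$ is joined to $c$ by an arc because $c\in S$. An added arc $c\leftrightarrow s$ is replaced by $c\leftrightarrow t_c\leftrightarrow s$, and an arc $t\leftrightarrow s$ by $t_e\leftrightarrow s$.

Condition (H2) follows from (B.2), the edges $t_c\to c$ and the choice of $e$.

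For (H3), every edge to a successor has a counterpart in $\mathcal G^\circ[K_*]$. Edges of $\mathcal G'[O]$ are retained, an added edge $q\to c$ becomes $q\to t_c\to c$, and the edges $q\to t$ and $t\to e$ become $q\to t_e$ and $t_e\to e$. Each added vertex $t_c$ reaches $K$ through $c$. Thus $(K,K_*)$ is a hedge.

Finally, let the boundary be pendant, with child $c$. Since $\rho(c)=P$, the parents of $c$ in the cluster are functions of $U_T$ alone. Since $S=\emptyset$, no member of $U_T$ enters an equation outside the cluster. Absorbing $U_T$ into the error term of $c$ gives an SCM for $\mathcal G'[O]$ with the same distributions on $O$ under all interventions on subsets of $O$. Hence (1) implies (2). A hedge in $\mathcal G'[O]$ is a hedge in every refinement, so (3) implies (1). ∎

**Proof of Theorem 13.** *Part 1.* Take any clustered graph with boundary $\beta$, and choose $c_i,q_i$ as in (A.1). Add new vertices $b_1,b_2$ with $b_i\to q_i$ and $b_i\leftrightarrow q_i$. This leaves the boundary unchanged. Consider the effects
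$$p(x_{c_2}\mid\mathrm{do}(x_{b_1}))\qquad\text{and}\qquad p(x_{c_1}\mid\mathrm{do}(x_{b_2})).$$
Since $q_1\notin\rho(c_2)$, a cluster vertex $z$ with $q_1\to z\to c_2$ creates no cycle. In the completed graph, $(\{q_1\},\{b_1,q_1\})$ is a hedge for the first effect. The second effect is treated symmetrically.

If both effects were nonidentifiable in one refinement, (I1) would make $q_1$ an ancestor of $c_2$ and $q_2$ an ancestor of $c_1$. The distinct vertices $q_1$ and $q_2$ would then be ancestors of each other, which is impossible.

*Part 2.* Take any clustered graph with boundary $\beta$ and delete all arcs inside $O$. In each of three cases, we modify this graph without changing its boundary. We then construct models $\mathcal M_1$ and $\mathcal M_2$ for two refinements, each obtained by completing a graph with one cluster vertex $z$.

All observed variables are binary. Three of them are called $X$, $Y$ and $Z$, and $Z$ is located at $z$. Every observed variable not mentioned in the description of a model is an independent fair bit that the other equations ignore. A *noisy chain* is a Markov chain of three bits in which the first is fair and each subsequent bit equals its predecessor with probability $3/4$.

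We use a parity device of the kind found in hedge constructions (Shpitser and Pearl, 2006). Suppose that $v\to v'$ and $v\leftrightarrow v'$, and that the equation of $v$ has access to a bit $M$. Then $v$ can *relay* $M$ to $v'$ by setting $X_v=M\oplus U$, where $U$ is a fair bit on the arc and $\oplus$ is addition modulo two. The equation of $v'$ recovers $M=X_v\oplus U$. As $X_v$ and $U$ are used in no other way, $X_v$ is a fair bit independent of all other observed variables.

In every model below, the observed distribution is therefore the law $\pi$ of $(X,Y,Z)$ times a uniform distribution. It is positive and the same in $\mathcal M_1$ and $\mathcal M_2$.

**Case 1.** *For some feedback child $c\notin S$, there are $q\in\rho(c)\setminus\{c\}$ and $w\in(C\cup S)\setminus\{c\}$ such that either $w=q$, or $w\in C$ and $q\in\rho(w)$.*

Add $c\to q$. If $w\ne q$, also add $w\to q$ and $w\leftrightarrow q$. The new directed edges shortcut existing paths, so $\rho$ is unchanged. The vertex $c$ has no arcs, and (I2) shows that $p(x_q\mid\mathrm{do}(x_c))$ is identifiable in every refinement.

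Place $X$ at $c$ and $Y$ at $q$, and let $\pi$ be the law of a noisy chain in the order $X,Y,Z$.

- In $\mathcal M_1$, the vertex $z$ is a source and $Z$ is fair. The vertex $w$ learns $Z$ through $z\to w$ if $w\in C$. Otherwise $Z$ is the unobserved variable on $z\leftrightarrow w$. If $w\ne q$, then $w$ relays $Z$ to $q$. Using $z\to c$ and $c\to q$, draw $X$ from $\pi(X\mid Z)$ and $Y$ from $\pi(Y\mid X,Z)$.
- In $\mathcal M_2$, the vertex $z$ is a sink, and the chain is generated along $c\to q\to z$.

The probabilities of $Y=1$ under $\mathrm{do}(X=1)$ are, respectively,
$$\sum_{j=0}^1\pi(Z=j)\,\pi(Y=1\mid X=1,Z=j)=\frac12\cdot\frac12+\frac12\cdot\frac9{10}=\frac7{10}\qquad\text{and}\qquad\frac34.\tag{B.3}$$

For the remaining cases, assume that Case 1 does not apply. Fix a feedback child $c\notin S$ and a parent $q\in\rho(c)$.

**Case 2.** *There is a vertex $w\in(C\cup S)\setminus\{c\}$.*

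We claim that $q\notin S$, that $q\ne w$, and that either $w\in S$ or else $w\in C$ and $q\notin\rho(w)$. If $q\ne c$, all three claims follow directly from the failure of Case 1. If $q=c$, the first two are immediate. A failure of the third would give $w\in C\setminus S$ and $c\in\rho(w)$, and then Case 1 would apply with $(w,c,c)$ in place of $(c,q,w)$.

Add a new sink $y$ with $q\to y$, $w\to y$ and $w\leftrightarrow y$. If $q\neq c$, also add $c\to q$ and $c\leftrightarrow q$. The boundary is unchanged. The set $B=\{c,q\}$ is a c-component of every refinement, so $p(x_y\mid\mathrm{do}(x_B))$ is identifiable in each of them by (I2).

Place $X$ at $q$ and $Y$ at $y$, and take $\pi$ as in Case 1. In both models, $y$ learns $Z$ and draws $Y$ from $\pi(Y\mid X,Z)$.

- In $\mathcal M_1$, the vertex $z$ is a source and $Z$ is fair. The edge $z\to c$, followed by a relay if $q\ne c$, passes $Z$ to $q$, where $X$ is drawn from $\pi(X\mid Z)$. The vertex $w$ learns $Z$ as in Case 1 and relays it to $y$.
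- In $\mathcal M_2$, the bit $X$ is fair. Using $q\to z$, set $Z=X\oplus N$, where $N$ is an independent bit equal to one with probability $3/8$. If $w\in S$, place $N$ on the arc $z\leftrightarrow w$ and let $w$ relay it to $y$, which computes $Z$. Otherwise, use $z\to w$ and let $w$ relay $Z$. This edge creates no cycle because $q\notin\rho(w)$.

Under an intervention on $B$ that sets $X=1$, the probabilities of $Y=1$ are again those in (B.3).

**Case 3.** *$C=\{c\}$ and $S=\emptyset$.*

As $\beta$ is not pendant, there is a parent $r\in P\setminus\rho(c)$. It differs from $c$ and $q$. Delete the directed edges from $r$ to $O$, which does not affect $\rho(c)$ because $c$ does not reach $r$ inside $O$. Add $r\leftrightarrow q$, and if $q\ne c$, add $c\to q$ and $c\leftrightarrow q$. In every refinement, the children of $r$ lie in the cluster, which has no siblings. Hence $p(x_q\mid\mathrm{do}(x_r))$ is identifiable in every refinement by (I2).

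Place $X$ at $r$ and $Y$ at $q$, and let $\pi$ be the law of a noisy chain in the order $X,Z,Y$.

- In $\mathcal M_1$, generate the chain along $r\to z\to c$, with $c$ relaying $Z$ to $q$ if $q\ne c$. There is no cycle because $r\notin\rho(c)$.
- In $\mathcal M_2$, let the unobserved variable on $r\leftrightarrow q$ be the pair $(X,Y)$. The vertex $z$ is a sink with parents $r$ and $q$, and $Z$ is drawn from $\pi(Z\mid X,Y)$.

The probabilities of $Y=1$ under $\mathrm{do}(X=1)$ are $5/8$ and $1/2$.

In all three cases the models agree on the observed distribution and disagree on the effect, so the effect is not identifiable in the clustered graph. ∎

**Proof of Theorem 14.** If $\beta$ is nested, feedback-coherent refinements exist by Lemma 9 and are weakly invariant by Theorem 11. Pendant boundaries are nested. If $\beta$ is pendant, or nested and confounded, Theorem 12 shows that weak invariance implies invariance.

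Conversely, if $\beta$ is not nested, the graph in Theorem 13(1) has no weakly invariant refinement and hence no invariant one. If $\beta$ is neither confounded nor pendant, the graph in Theorem 13(2) has no invariant refinement. ∎

**Proof of Theorem 15.** We prove the upper bound first, because its graphs are used in the lower bound.

*Part 2.* For an ordered pair $(c,c')$ of distinct feedback children, add to $\mathcal G'[O]$ the cluster vertices $t_c$, $t_{c'}$, and $t_e$ for every child $e$ with $\rho(e)=\emptyset$. Each has a directed edge to the child that indexes it and arcs to all of $S$. Their parent sets are, respectively,
$$P\setminus(\rho(c)\cup\rho(c')),\qquad P\setminus\rho(c'),\qquad P.$$
A directed path from $t_e$ reaches no further cluster vertex. From $t_{c'}$, the next cluster vertex can only be some $t_e$. From $t_c$, it can only be $t_{c'}$ or some $t_e$. The graph is therefore acyclic. Denote its completion by $\mathcal G_{c,c'}$.

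Suppose that an effect is nonidentifiable in a refinement with topological order $<$, and take $C_0$ from Lemma 10. Choose feedback children $c<c'$ such that $\{c,c'\}$ contains all feedback children in $C_0$. A parent that precedes $c'$ lies outside $\rho(c')$, and a parent that precedes $c$ lies outside $\rho(c)\cup\rho(c')$. Thus $\mathcal G_{c,c'}$ has the channels required by Lemma 10, and the effect is nonidentifiable in it. The $k(k-1)$ graphs $\mathcal G_{c,c'}$ form an exhaustive family.

*Part 1.* Let $O=\{c_l,m_l,q_l,r_l,a_l,y_l:1\le l\le k\}$. For each $l$, include the directed edges
$$t\to c_l\to m_l\to q_l\to t,\qquad r_l\to m_l,\qquad c_l\to y_l,$$
and the arcs
$$c_l\leftrightarrow t\leftrightarrow q_l\leftrightarrow a_l\leftrightarrow r_1,\qquad r_k\leftrightarrow y_l.$$
Include also the path $r_1\leftrightarrow r_2\leftrightarrow\cdots\leftrightarrow r_k$. Then $\rho(c_l)=\{q_l\}$, and the boundary is confounded. For $i\ne j$, consider the effect
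$$E_{ij}=p(x_{A_{ij}}\mid\mathrm{do}(x_{c_j})),\qquad A_{ij}=\{c_i,r_i,r_j,a_i,y_j\}.$$

In $\mathcal G_{c_i,c_j}$, the sets
$$F=\{a_i,r_1,\dots,r_k,y_j\},\qquad F_*=F\cup\{q_i,t_{c_j},c_j\}$$
form a hedge for $E_{ij}$. Both are c-connected. The paths $r_l\to m_l\to q_l\to t_{c_i}\to c_i$ for $l\ne i,j$ give (H2), and the path $q_i\to t_{c_j}\to c_j\to y_j$ gives (H3).

Now let $(F,F_*)$ be any hedge for $E_{ij}$ in any refinement $\mathcal H$. The vertices $r_l$ and $a_l$ have no parents, and the only parent of $y_j$ is $c_j$. Hence
$$D_{\mathcal H}\subseteq\{\text{ancestors of }c_i\text{, including }c_i\}\cup\{r_i,r_j,a_i,y_j\}.\tag{B.4}$$
The set $F_*$ is c-connected and has at least two vertices, so it contains no $m_l$. By (H3), a vertex of $F_*$ without a child in $F_*$ lies in $F$. This has three consequences:

- Since $c_j\in F_*\setminus F$, we have $y_j\in F_*$.
- The childless vertices $a_l$ with $l\ne i$ and $y_l$ with $l\ne j$ lie outside $D_{\mathcal H}$, and hence outside $F_*$.
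- Every $r_l$ that lies in $F_*$ lies in $F$.

A bidirected path from $y_j$ to $c_j$ inside $F_*$ must therefore begin with
$$y_j\leftrightarrow r_k\leftrightarrow\cdots\leftrightarrow r_1\leftrightarrow a_i\leftrightarrow q_i.$$
Thus all $r_l$ lie in $F$, and $q_i\in F_*$.

For $l\ne i,j$, (B.4) shows that $r_l$ is an ancestor of $c_i$. Its only child is $m_l$, so $m_l$ and therefore $c_l$ are ancestors of $c_i$.

By (H3), there is a directed path from $q_i$ to $F$. Its last vertex lies in $D_{\mathcal H}$ and is a proper descendant of $c_i$. By (B.4), it can only be $y_j$. The path thus passes through $c_j$, and $c_i$ is an ancestor of $c_j$.

It follows that in every topological order of $\mathcal H$, the last child of the cluster is $c_j$ and the second last is $c_i$. This holds for at most one pair $(i,j)$. ∎

## References

T. V. Anand, A. H. Ribeiro, J. Tian and E. Bareinboim. Causal effect identification in cluster DAGs. In *Proceedings of AAAI*, 2023.

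S. Ferreira and C. K. Assaad. Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551, 2025.

P. C. Fishburn. Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7:144–149, 1970.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

J. Nykänen, O. Tabell, S. Tikka and J. Karvanen. Invariance of clustering operations in causal effect identification. arXiv:2610.03101, 2026.

T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51:334–361, 2023.

I. Shpitser. When does the ID algorithm fail? arXiv:2307.03750, 2023.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

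O. Tabell, S. Tikka and J. Karvanen. Clustering and pruning in causal data fusion. *Journal of Machine Learning Research*, 27, 2026a.

O. Tabell, J. Nykänen, S. Tikka and J. Karvanen. Efficient and practical clustering of variables in causal graphs. arXiv:2611.17971, 2026b.

J. Tian and J. Pearl. A general identification condition for causal effects. In *Proceedings of AAAI*, 2002.

S. Tikka, J. Helske and J. Karvanen. Clustering and structural robustness in causal diagrams. *Journal of Machine Learning Research*, 24, 2023.

T. S. Verma. Graphical aspects of causal models. Technical Report R-191, UCLA, 1993.

C. Yvernes, E. Devijver, M. Clausel and E. Gaussier. Identifiability in causal abstractions: A hierarchy of criteria. arXiv preprint, 2025a.

C. Yvernes, E. Devijver, A. H. Ribeiro, M. Clausel and E. Gaussier. Relaxing partition admissibility in Cluster-DAGs: A causal calculus with arbitrary variable clustering. arXiv:2511.01396, 2025b.
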